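# Projection onto the exponential cone: a lower bound for programs built from univariate functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection onto the exponential cone reduces to one univariate equation, which Newton's method solves locally to $b$ bits in $O(\log b)$ operations. We bound how far this can be improved by programs that use exact real arithmetic, comparisons, arbitrary real constants, simple real roots of polynomials, and a fixed finite library of univariate Pfaffian functions such as exp, log and Lambert W. On any open set outside the known closed-form regions, such programs need $\Omega((\log b)^{1/3})$ steps. They need $\Omega(\log b)$ steps if the number of root and library calls is bounded. If any univariate piecewise polynomial with $n$ pieces of degree $n$ may also be evaluated in one step, then a fixed number of steps yields only $O(\log n)$ bits, and this order is attained. The lower bounds also hold for the distance to the cone.

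**keywords:** *projection, exponential cone, lower bound, Pfaffian function, superposition.*

## 1 Introduction

Many first-order methods for conic optimization project onto each cone of the problem in each iteration. For the quadratic cone this takes a short formula. For the exponential cone,

$$K_{\exp}=\operatorname{cl}\{(t,s,r)\in\mathbb R^3\mid s>0,\ t\ge s\exp(r/s)\},$$

formulas are known on $K_{\exp}$, on its polar $K^\circ_{\exp}$, and on $\{s\le0,\ r\le0\}$ [12]. Let $\mathcal F$ denote the remaining open set. Friberg [4] showed that projecting a point of $\mathcal F$ amounts to finding the root $\rho$ of one increasing function, and asked how much better brackets and root-finders could achieve.

One could try iterations of higher order, fitted constants, special functions or precomputed tables. We give a lower bound that covers combinations of these, in a unit-cost model over the reals. The special functions must be univariate and Pfaffian, and come from a fixed finite library. The tables are univariate piecewise polynomials. Suppose that a program takes $N$ steps, of which $k$ are calls to special functions, polynomial root-finders or tables, and that $j$ of these calls are to tables of size $n$. If it delivers $b$ correct bits on a given open subset of $\mathcal F$, then

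$$b\le 2^{C8^jk^2N}\,(2+\log_2 n). \tag{1}$$

Here $k,n\ge1$, and $C$ depends only on the subset and the library. The constants of the program and the sizes of its intermediate values are unrestricted.

Without tables, (1) shows that Newton's operation count is optimal up to a power: the local complexity lies between $(\log b)^{1/3}$ and $\log b$. We do not close this gap. With tables, the dependence on $n$ is sharp. It contrasts with the univariate case, where one Taylor polynomial of degree $n$ gives $\Omega(n)$ bits of any analytic function on a small interval.

Previous work on this projection concerns algorithms. The lack of a known formula is noted in [13], and we know of no earlier lower bound. Bounds of order $\log b$ are known for square roots in models without transcendental functions [1]. Lower bounds with transcendental gates are known for decision problems [6]. Exact impossibility results go back to Liouville's work on the Lambert and Kepler equations (see [8]) and to Ostrowski's work on superpositions of univariate analytic functions [11].

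Such exact results do not limit approximation. Yarotsky [14] showed that a formula of fixed size in sin and arcsin approximates every continuous function on a cube arbitrarily well, by a change of constants alone. He also showed that Pfaffian formulas of fixed size are not universal, because they cannot oscillate arbitrarily often. That argument varies the target, and gives no bound for one fixed analytic function.

Our proof removes the calls from a program one at a time. The value of a call $\varphi(u)$ is constant along the level curves of $u$, whatever $\varphi$ may be. We treat this value as an unknown. Either one more polynomial equation determines it well enough, or we obtain an algebraic curve that follows the graph of exp too closely. Varying the last transcendental quantity is Liouville's idea, and eliminating functions by perturbed Jacobian equations is modeled on Khovanskii's method [9].

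Section 2 derives the local properties of the projection, and Section 3 states the lower bound. Section 4 reduces it to a single elimination step, which is proved in Section 5. Upper bounds follow in Section 6.

## 2 Optimality conditions

For $v=(t,s,r)$ and variables $Y,Z$, put

$$g=Y^2-Y+1,\qquad \sigma=\frac{(Y-1)r+s}{g},\qquad \tau=\frac{r-Ys}{g},\qquad T=\sigma Z-\frac{\tau}{Z},$$

$$v_p=\sigma\,(Z,1,Y),\qquad v_d=\tau\,(-1/Z,\,1-Y,\,1).$$

Then $v=v_p+v_d$ if and only if $t=T$. Clearing denominators gives the polynomial $p=gZ(T-t)$.

By [4, Lemma 4.1 and Theorem 4.2], each $v\in\mathcal F$ has exactly one real $\rho=\rho(v)$ such that $t=T$, $\sigma>0$ and $\tau>0$ at $(Y,Z)=(\rho,e^\rho)$. At this point $v_p$ and $v_d$ are the projections of $v$ onto $K_{\exp}$ and $K^\circ_{\exp}$, and the distance to $K_{\exp}$ is $d(v)=\|v_d\|_2$. Conversely, every choice of $\rho\in\mathbb R$ and $\sigma,\tau>0$ gives a point $v_p+v_d$ of $\mathcal F$. Hence $\mathcal F$ is connected.

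We also need the nearby solutions of $t=T$ with $Z=e^{Y+c}$, for small complex $c$. They are denoted $Y=\rho(v;c)$. Subscripts on $\rho$ and $T$ denote partial derivatives.

**Lemma 2.1.** *The function $\rho(v;c)$ is analytic near $\mathcal F\times\{0\}$. At $c=0$ we have*

$$T_Z>0,\qquad \rho_t>0,\qquad \rho_c<0,\qquad \partial_c(v_d^Tv_d)>0.$$

*Moreover, $\det\partial(\rho_c,\rho_{cc})/\partial(t,s)\neq0$ at $c=0$ on a dense open subset of $\mathcal F$.*

*Proof.* Clearly $T_Z=\sigma+\tau/Z^2>0$. Let $H=T_Y+ZT_Z$. From $g\,\partial_Y\sigma=(1-Y)\sigma+\tau$ and $g\,\partial_Y\tau=-\sigma-Y\tau$ we get

$$gH=\sigma\big((1+(1-Y)^2)Z+1/Z\big)+\tau\big(Z+(1+Y^2)/Z\big)>0.$$

The implicit function theorem gives analyticity and

$$\rho_t=1/H,\qquad \rho_s=-T_s/H,\qquad \rho_c=-ZT_Z/H.$$

Since $v_d\perp(Z,1,Y)$ and $\partial_cZ/Z=\rho_c+1$, we also have $\partial_c(v_d^Tv_d)=-2v_d^T\partial_cv_p=2\sigma\tau>0$.

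The determinant is analytic on the connected set $\mathcal F$, so it suffices to check one point. It equals the Wronskian of $(1,\rho_t,\rho_s)$ with respect to $c$. Whether a Wronskian vanishes is unaffected by a common nonzero factor or a change of variable. We may therefore use $(H,1,T_s)$, as functions of $Y$ along the curve $T=t$.

Take $v=(0,2,1)$, where $\rho=0$. Put $\omega=\sqrt{(1+Y)(1-2Y)}$. On the curve we have $Z=\omega/(1+Y)$, and

$$\omega\,(H,1,T_s)=\Big(\frac{5-2Y-4Y^2}{g},\ \omega,\ 1\Big)=\Big(5+3Y-6Y^2,\ 1-\tfrac12Y-\tfrac98Y^2,\ 1\Big)+O(Y^3).$$

The vectors $(3,-6)$ and $(-\frac12,-\frac98)$ are independent, so the Wronskian is nonzero. □

**Lemma 2.2.** *Every nonempty open subset of $\mathcal F$ contains the closure of an open cube $\mathcal Q$, of side at most 1, with the following properties. Let $\rho^*$ be the value of $\rho$ at its center. There are $0<\kappa\le\frac14$, $0<\kappa'\le\frac12e^{\rho^*}$ and $C$ such that, for all $v\in\mathcal Q$:*

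1. *$|\rho(v)-\rho^*|<\kappa$ and $\rho_t\ge1/C$.*
2. *For complex $Y$ with $|Y-\rho^*|<2\kappa$, the equation $p=0$ has exactly one solution $Z=E(v,Y)$ with $|Z-e^{\rho^*}|<\kappa'$. The function $\Phi=\log E-Y$ is analytic and equals $(Y-\rho(v))\Psi(v,Y)$, where $\Psi$, $1/\Psi$ and the first derivatives of $\Psi$ are bounded by $C$.*
3. *$\Phi(v,\cdot)$ is injective. Its inverse $\rho(v;c)$ is defined for $|c|\le1/C$, and $|\rho_c|\le C$ there.*
4. *If $v'\in\mathcal Q$ has the same coordinate $r$ as $v$, then*
$$|\rho_c(v;0)-\rho_c(v';0)|+|\rho_{cc}(v;0)-\rho_{cc}(v';0)|\ge\|v-v'\|_2/C.$$

*The same holds for every smaller concentric cube.*

*Proof.* Choose a center at which the determinant of Lemma 2.1 is nonzero. Then take $\kappa'$, $\kappa$ and the cube sufficiently small, in that order. Items 1–3 follow from the implicit and inverse function theorems, since $\rho_t$, $T_Z$ and $\rho_c$ are nonzero. Item 4 is the inverse function theorem for $(t,s)\mapsto(\rho_c,\rho_{cc})$. □

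## 3 The lower bound

A *Pfaffian chain* on an open interval is a list of real analytic functions $\varphi_1,\dots,\varphi_q$ such that each $\varphi_i'(u)$ is a polynomial in $u,\varphi_1(u),\dots,\varphi_i(u)$. A *library* is a finite set of such chains. It may contain exp, log, real powers, arctan, the error function, and the sine on a bounded interval. It may also contain Lambert W, through the chain $\big(1/u,\ 1/(1+W),\ W\big)$ on $u>0$.

A *program* is a computation tree with input $v$ and arbitrary real constants. It can perform the operations $+,-,\times,/$ and branch on the sign of a computed value. It can also make three kinds of *calls*.

- A *library call* evaluates a member of one of the chains at a computed value in its domain.
- A *root call* returns a simple real root of a polynomial with computed coefficients. Any rule may be used to select the root.
- A *table call* of size $n$ evaluates a univariate function that is polynomial of degree at most $n$ on each of at most $n$ intervals. Different calls may use different tables.

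A root call of degree $e$ counts as $e$ steps, and every other operation counts as one. A program has *cost* $(N,k,j,n)$ if every execution takes at most $N$ steps and makes at most $k$ calls, of which at most $j$ are table calls, all of size at most $n$. We take $1\le k\le N$, and put $j=0$, $n=1$ when there are no tables.

**Theorem 3.1.** *Fix a library and a cube $\mathcal Q$ as in Lemma 2.2. There is a constant $C$ with the following property. For every program of cost $(N,k,j,n)$ and every $\varepsilon>0$, the fraction of the volume of $\mathcal Q$ on which the output is within $\varepsilon$ of $\rho(v)$ is at most*

$$2n\,\varepsilon^{1/M},\qquad M=2^{C8^jk^2N}.$$

*The same holds with $v_p$, $v_d$ or $d(v)$ in place of $\rho(v)$.*

Volume here means outer measure. The proof occupies Sections 4 and 5.

**Corollary 3.2.** *Suppose that the error is at most $2^{-b}$ on at least half of $\mathcal Q$. Then (1) holds. In particular:*

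1. *Without tables, $k^2N=\Omega(\log b)$. Hence $N=\Omega((\log b)^{1/3})$, and $N=\Omega(\log b)$ if $k$ is bounded.*
2. *With tables and bounded $N$, we have $n=2^{\Omega(b)}$.*

*Proof.* Take logarithms in $\frac12\le2n\,2^{-b/M}$. □

The same bounds apply to computing a bracket of width $2^{-b}$ around $\rho$, since either endpoint approximates $\rho$.

## 4 The elimination problem

From now on, $C$ and the constants in $O(\cdot)$ depend only on the cube and the library. Fix $r$, let $x=(x_1,x_2)=(t,s)$ range over the corresponding open square, and write $y(x)=\rho(v)$. Fix also a path through the program and a polynomial piece for each table call on it. Assume for now that the output is a scalar.

### 4.1 Blocks and systems

We record the computation as a sequence of at most $2k+1$ *blocks* of *entries*.

- A *root block* has one entry $\theta$. It satisfies $A=0$ and $\partial A/\partial\theta\ne0$ for a real polynomial $A$ in $x$, earlier entries and $\theta$.
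- A *function block* has as its argument the entry $u$ of the preceding root block. For a library call, its entries are the members of the chain evaluated at $u$, which must lie in their domain. For a table call with polynomial piece $\varphi$, its entries are $\varphi(u),\varphi'(u),\varphi''(u),\dots$.

The table entry $\varphi^{(i)}(u)$ has *order* $i$. All other entries have order 0.

Every computed value is a quotient of polynomials of degree $2^{O(N)}$ in $x$ and the results of earlier calls. Its denominator is nonzero whenever the execution is defined. Thus a root call gives a root block. So do the output and the argument of each library or table call, with $A$ linear in $\theta$. All the polynomials $A$ have degree $2^{O(N)}$ and involve only entries of order 0.

Let $\mathcal X$ be the set of real tuples, consisting of $x$ and the root entries, that satisfy these conditions. We ignore the branching tests. By the implicit function theorem, $\mathcal X$ is an analytic surface on which $x$ gives local coordinates. It has finitely many points over each $x$.

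Let $Q_i$ be the product of the polynomials $\partial A/\partial\theta$ over the root blocks among the first $i$ blocks. It has no zeros on $\mathcal X$. The chain rule and induction on $i$ give the following.

> **(D)** For each entry $\theta$ of the first $i$ blocks, $Q_i\partial_1\theta$ and $Q_i\partial_2\theta$ are polynomials in $x$ and the entries of those blocks. They have degree $2^{O(N)}$, and involve orders at most one above that of $\theta$.

A *system* is a list $f=(f_1,\dots,f_e)$ of real polynomials in $x$, the entries, and $e$ unknowns $z=(Y,Z,w_1,\dots,w_{e-2})$, with $f_1=p$. For $0<\varepsilon\le\kappa$, let $\mathcal B(f,\varepsilon)\subset\mathcal X\times\mathbb C^e$ be defined by

$$f=0,\qquad \det(\partial f/\partial z)\ne0,\qquad |Y-y(x)|<\varepsilon,\qquad |Z-e^{\rho^*}|<\kappa'. \tag{2}$$

This is again a real analytic surface with local coordinates $x$, and $Z=E(v,Y)$ on it. We measure area on it in these coordinates. Its image in the square is the open set $\mathcal A(f,\varepsilon)$.

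An *elimination step* takes the last block that has an entry occurring in $f$. It replaces one such entry $\theta$ by a new unknown $w$, and appends one polynomial. The result is a *successor* of $f$. For a root block we append its polynomial $A$. For a function block, the possible choices are given in Section 5. In both cases the appended polynomial has three properties:

- Its degree is at most the sum of the degrees in $f$, plus $2^{O(N)}$.
- Any entry in it that was absent from $f$ belongs to an earlier block.
- Its entries have order at most one above the largest order in $f$.

We start from two equations of bounded degree with entries of order 0. After $i$ steps all orders are at most $i$. A table block reached at that time is removed in at most $i+1$ further steps, and any other block is removed in $O(1)$ steps. Hence no entries remain after at most

$$m=O(2^jk)$$

steps, where we take $m\ge k$. All degrees stay below $2^{O(m+N)}$. Put $L=m(m+N)$. Then some $D=2^{O(L)}$ bounds both the individual degrees and their product, in every system that occurs.

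We use Bézout's inequality [7] in the following form. The sum of the degrees of the irreducible components of an intersection of affine varieties is at most the product of their degrees. Linear projection does not increase degree.

### 4.2 Two estimates

**Lemma 4.1.** *There is $B=(2n)^{O(L)}$ such that the following holds for every system that occurs. Let a subset of $\mathcal B(f,\varepsilon)$ be cut out by $O(m)$ polynomial equations and inequalities, of degree $2^{O(m+N)}$, in $x$, $y$, the entries, $\operatorname{Re}z$ and $\operatorname{Im}z$. Then it has at most $B$ connected components.*

*If the subset is open, and $\psi$ is a quotient of such real polynomials that is defined on it and satisfies $|\psi|\le a$, then*

$$\int|\partial_i\psi|\le2aB\qquad(i=1,2). \tag{3}$$

*Proof.* We use Khovanskii's bound [9], in a weakened form of [5, Corollary 3.3]. Consider a Pfaffian chain of length $q$ on $\mathbb R^\nu$, with all partial derivatives given by polynomials of degree at most $\alpha$. Any system of equations of degree at most $\beta$ in the coordinates and the chain defines a set with at most

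$$2^{q^2+1}\big(2\nu(\alpha+\beta)\big)^{\nu+q}$$

connected components.

Take as coordinates $x$, $y$, the root entries, $\operatorname{Re}z$ and $\operatorname{Im}z$. The value $y=\rho(v)$ is defined by $p(y,e^y)=0$ and $\sigma,\tau>0$. Parametrize the domain of each library argument by $\mathbb R$, using an exponential or logistic function if necessary. Table entries are polynomials of degree at most $n$ in their arguments. Finally, replace $P>0$ by $P\xi^2=1$ and $P\ge0$ by $P=\xi^2$, with a new variable $\xi$ each time. Then $\nu,q=O(m)$, $\alpha=O(1)$ and $\beta=n2^{O(m+N)}$. Projection does not increase the number of components, so the first claim follows.

For (3), restrict to the points over a line in direction $x_i$. The points with $\psi=c$ and $\partial_i\psi\ne0$ are isolated in their level set, so there are at most $B$ of them for each $c$. By change of variables, the integral over the line is at most $2aB$. Now integrate over the lines. □

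The next lemma is a crude version of the estimates for the exponential curve in [2].

**Lemma 4.2.** *Let $(U,V):[0,1]\to\mathbb C^2$ be a continuous path in the zero set of a nonzero polynomial $P$ of degree at most $a$, where $a\ge1$. If $|U|\le1$ and $|V-e^U|\le\varepsilon$ along the path, then*

$$|U(1)-U(0)|\le22\,\varepsilon^{1/K},\qquad K=3(a+1)^6.$$

*Proof.* Assume $\varepsilon\le1$ and $\lambda=|U(1)-U(0)|>0$. Scale $P$ so that its largest coefficient has modulus 1. Put $F(u)=P(u,e^u)$ and $q=(a+1)^2$, so that $K=3q^3$.

The functions $u^ie^{lu}$, $0\le i,l\le a$, form a fundamental system for a linear differential equation of order $q$ with constant coefficients. Their derivatives at 0 of order below $q$ therefore form an invertible integer matrix, whose entries are at most $q^q$. By Cramer's rule, the entries of its inverse have modulus at most $q^{q^2}$. Cauchy's estimate now gives

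$$\max_{|u|\le1}|F(u)|\ge q^{-q^2-1}/q!\ge2^{-q^3}.$$

On the path we have $|F(U)|\le qa4^a\varepsilon\le2^{2q}\varepsilon$. Choose values $u_0=U(0),u_1,\dots,u_K$ of $U$ with $|u_i-u_0|=i\lambda/K$. Then $|u_i-u_l|\ge|i-l|\lambda/K$. On the unit disc, the Lagrange interpolant of $F$ at these nodes is bounded by

$$2^{2q}\varepsilon\sum_{i=0}^K\frac{(2K/\lambda)^K}{i!\,(K-i)!}\le2^{2q}\varepsilon\,(4e/\lambda)^K.$$

On $|u|=5$ we have $|F|\le q5^ae^{5a}\le2^{4q}$. Hermite's contour formula thus bounds the interpolation error on the unit disc by $2^{4q-K}\le2^{-q^3-1}$. It follows that $\lambda^K\le2^{q^3+2q+1}(4e)^K\varepsilon\le(8e)^K\varepsilon$. □

### 4.3 Proof of the lower bound

Set $K=3(2D^2+1)^6$ and $\mu=6K=2^{O(L)}$.

**Proposition 4.3.** *There is $R=(2n)^{O(L)}$, with $R\ge1/\kappa$, such that the following holds for every system $f$ that occurs, whenever $\delta=\varepsilon^{1/\mu}\le1/R$.*

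1. *If $f$ contains no entries, then $\operatorname{area}\mathcal A(f,\varepsilon)\le R\delta$.*
2. *Otherwise, with the supremum taken over the successors $f'$ of $f$,*
$$\operatorname{area}\mathcal A(f,\varepsilon)\le R\Big(\delta+\sup_{f'}\operatorname{area}\mathcal A(f',\delta)\Big).$$

*Proof.* For item 1, fix $x_2$. Over this line, $\mathcal B(f,\varepsilon)$ has at most $B$ components, and each is a graph over an interval. Along one component, $(x_1,z)$ runs through smooth points of a single irreducible algebraic curve of degree at most $D$. Hence

$$(U,V)=(Y-\rho^*,\ Ze^{-\rho^*})$$

lies on a plane curve of degree at most $D$. Since $V=e^{U+\Phi}$, we have $|V-e^U|\le C\varepsilon$. Over a subinterval of length $\ell$, the value of $U$ changes by at least $\ell/C-2\varepsilon$. Lemma 4.2 gives $\ell\le C\delta$, so the area is at most $CB\delta$.

For item 2, suppose first that the eliminated entry is a root entry. The Jacobian of the successor $f'$ is then block triangular, and it is nonsingular at $w=\theta$. Thus $\mathcal A(f,\varepsilon)\subset\mathcal A(f',\delta)$. Entries of function blocks are treated in Section 5. □

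*Proof of Theorem 3.1.* We may assume $\varepsilon\le1/C$, since otherwise the claim is trivial for large $M$. Let $\theta$ be the output entry. For the target $\rho$, start from

$$f=(p,\ Y-\theta).$$

For the target $d(v)$, start from

$$f=\big(p,\ g^2Z^2(v_d^Tv_d-\theta^2)\big).$$

By Lemma 2.1, both systems are nonsingular at the exact values. The implicit function theorem applies uniformly on the closed cube. It shows that every input on our path with error at most $\varepsilon$ lies in $\mathcal A(f,C\varepsilon)$. The targets $v_p$ and $v_d$ reduce to $\rho$ by $O(1)$ further operations, since $\sigma$ and $\tau$ are bounded away from zero.

Iterating Proposition 4.3 gives

$$\operatorname{area}\mathcal A(f,C\varepsilon)\le(2R)^{m+1}(C\varepsilon)^{1/\mu^{m+1}}.$$

If $\delta>1/R$ at some stage, we use there the trivial bound $1\le R\delta$.

Sum over the at most $3^Nn^j$ choices of path and pieces, and integrate over $r$. Since $mL=O(8^jk^2N)$, the fraction in question is at most $(2n)^{M_1}\varepsilon^{1/M_1}$, with $M_1=2^{O(8^jk^2N)}$. A number in $[0,1]$ is at most its $M_1$-th root, so we may take $M=M_1^2$. □

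## 5 Elimination techniques

It remains to prove item 2 of Proposition 4.3 for an entry $\theta$ of a function block with argument $u$. Write $\mathcal B=\mathcal B(f,\varepsilon)$ and $\delta_1=\delta/(1000D^2)$. Our choice of $\mu$ gives

$$\sqrt\varepsilon\le(\sqrt\varepsilon)^{1/K}=\delta^3.$$

By taking $R$ large, we may therefore assume that $\sqrt\varepsilon$ is smaller than any given fixed multiple of $\delta_1$.

Up to a null set, $\mathcal B$ is covered by three open parts:

- the set where $|\partial_1u|<2|\partial_2u|$;
- the set where $|\partial_2u|<2|\partial_1u|$;
- the union of the components of $\mathcal B$ on which $u$ is constant.

It suffices to bound the area of each part $\mathcal B'$. The second part is handled like the first, with the coordinates exchanged. On the first and third parts define

$$X=\partial_1+\gamma\,\partial_2,$$

with $\gamma=-\partial_1u/\partial_2u$ and $\gamma=0$, respectively. Then $|\gamma|<2$, and $X$ annihilates $u$ and every entry of the block of $\theta$. Lemma 4.1 also applies within the third part, because that part is open and closed in $\mathcal B$.

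Let $Xf$ denote the derivative of $f$ with the unknowns and the entries of this block held fixed. By (D), there is a polynomial $\alpha$ in $x$ and earlier entries, nonzero on $\mathcal B'$, such that $\alpha Xf$ is polynomial. Its degrees exceed those of $f$ by at most $2^{O(N)}$.

Replace $\theta$ by $w$, and define

$$\Delta=\det\frac{\partial f}{\partial(Y,Z,w_1,\dots,w_{e-2})},\qquad \Delta'=\det\frac{\partial f}{\partial(w,Z,w_1,\dots,w_{e-2})}.$$

When the input moves along $X$ and $w$ stays constant, a solution of $f=0$ moves with velocity

$$\dot z=-(\partial f/\partial z)^{-1}Xf. \tag{4}$$

Under this motion, $\Phi=\log Z-Y$ changes at the rate

$$G=\frac{\dot Z}{Z}-\dot Y=\frac{\Gamma}{\alpha Z\Delta}, \tag{5}$$

where $\Gamma$ is a polynomial by Cramer's rule. We call

$$w_1,\ \dots,\ w_{e-2},\ w,\ \Delta,\ \Delta',\ \Gamma$$

the *test polynomials*. The successors of $f$ are obtained by appending $q-\nu$ or $q-1/\nu$, where $q$ is a test polynomial for one of the three parts and $\nu$ is a positive integer. By (D) and Cramer's rule, they have the three properties required in Section 4.1.

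### 5.1 Regular points

Let $\mathcal A_\nu$ be the union of the sets $\mathcal A(f',\delta)$ over the $O(m)$ successors with a given $\nu$. For fixed $x$, the condition $x\in\mathcal A_\nu$ is semialgebraic in $\nu$, so it is eventually true or eventually false. Thus $\mathcal A_\nu$ has a pointwise limit $\mathcal A_\infty$. Dominated convergence gives

$$\operatorname{area}\mathcal A_\infty\le O(m)\,\sup_{f'}\operatorname{area}\mathcal A(f',\delta). \tag{6}$$

Each axis-parallel line meets $\mathcal A_\nu$ in $O(mB)$ intervals. The same holds for $\mathcal A_\infty$, since it agrees with some $\mathcal A_\nu$ on any given finite set.

For $P\in\mathcal B'$, freeze $x$ and all entries other than $\theta$ at their values at $P$. The equations $f=0$ in the unknowns $(z,w)$ then have the *base point* $(z(P),\theta(P))$. Write $q(P)$ for the value of a test polynomial there.

Call $P$ *regular* if these equations have a holomorphic family of solutions $\zeta(Y)$, parametrized by the coordinate $Y$ on $|Y-y(x)|<\delta_1$, which passes through the base point and satisfies

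$$e^{-1}|q(P)|\le|q(\zeta(Y))|\le e\,|q(P)|\quad\text{for every test polynomial }q. \tag{7}$$

By the identity theorem, $Z=E(v,Y)$ along $\zeta$. The coordinates $w_i$ and $w$ are bounded by (7). Montel's theorem therefore shows that the regular points form a closed subset of $\mathcal B'$.

**Lemma 5.1.** *If $P\in\mathcal B'$ does not lie over $\mathcal A_\infty$, then $P$ is regular and $\Delta'(P)\ne0$.*

*Proof.* Since $\Delta(P)\neq0$, the base point is a smooth point of a unique irreducible component of $\{f=0\}$. This component is a curve of degree at most $D$, and $w$ is a local coordinate on it. Let $\mathcal C$ be the compact Riemann surface that normalizes its projective closure. Let $\Omega$ be the component of $\{|Y-y(x)|<\delta\}\subset\mathcal C$ that contains the base point. On $\Omega$ we have $Z=E(v,Y)$.

Suppose that a test polynomial $q$, not identically zero on $\mathcal C$, has a zero or a pole in $\Omega$. On a small punctured neighborhood of that point, all coordinates are finite, $\Delta\ne0$ and $dq\ne0$. For every large $\nu$, the function $q$ takes there the value $1/\nu$ or $\nu$, respectively. This gives a nonsingular solution of a successor, so $x\in\mathcal A_\infty$, contrary to assumption.

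Hence there are no such zeros or poles. The function $Y$ is nonconstant, since otherwise $\Omega=\mathcal C$ would contain a pole of $w$. As $dY/dw=-\Delta'/\Delta$, the function $\Delta'$ is not identically zero. So on $\Omega$ all coordinates are finite and $\Delta\Delta'\ne0$. The map $Y$ from $\Omega$ to the disc $|Y-y(x)|<\delta$ is therefore proper and unramified, and hence biholomorphic. Let $\zeta$ be its inverse.

It remains to prove (7) when $q\circ\zeta$ is nonconstant. This function has no zeros, and by Bézout's inequality it takes each value at most $D^2$ times. The image of $\psi=\log(q\circ\zeta)$ thus contains no disc of radius greater than $\pi D^2$. By Bloch's theorem [3, Chapter XII], the image of a disc of radius $a$ centered at $Y$ contains a disc of radius $a|\psi'(Y)|/72$. Taking $a=\delta/2$ gives $|\psi'|\le500D^2/\delta$ on $|Y-y(x)|<\delta/2$. So $\psi$ varies by at most 1 on the disc of radius $\delta_1$. □

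### 5.2 Regular trajectories are short

**Lemma 5.2.** *Let $P(\lambda)$, $0\le\lambda\le\ell$, be a trajectory of $X$ in $\mathcal B'$. Suppose that all its points are regular and satisfy $\Delta'\ne0$ and $|G|\le\sqrt\varepsilon$. Then $\ell\le CD^4\delta$.*

*Proof.* Let $v(\lambda)\in\mathcal Q$ be the corresponding inputs. Since $x_1$ moves at unit speed, we have $\ell\le1$ and $\|v(\ell)-v(0)\|_2\ge\ell$.

Let $\zeta_\lambda$ be the family belonging to $P(\lambda)$. By (7), $\Delta$ and $\Delta'$ are nonzero along it. The families are jointly analytic in $(\lambda,Y)$. Indeed, over any slightly smaller closed disc, the implicit function theorem continues $\zeta_\lambda$ to nearby values of $\lambda$. The continuation passes through the nearby base points, so by the identity theorem it agrees with their families.

Consider the differential equation for $Y(\lambda)$ given by the $Y$-component of (4), evaluated at $\zeta_\lambda(Y)$. Along a solution, the velocity of $\zeta_\lambda(Y(\lambda))$ and the vector $(\dot z,0)$ from (4) both satisfy the differentiated equations $f=0$. They have the same $Y$-component, and $\Delta'\ne0$, so they are equal. Hence $w$ is constant along the solution, and $\Phi$ changes at the rate $G$. By (5) and (7), this rate has modulus at most $C\sqrt\varepsilon$.

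Put $\eta=\delta_1/C_1$ for a large constant $C_1$. For complex $c$ with $|c|\le\eta$, start a solution at $Y(0)=\rho(v(0);c)$. As long as it exists, $|\Phi|\le\eta+C\sqrt\varepsilon\le2\eta$, and so $|Y-y|\le\delta_1/2$. It therefore exists on all of $[0,\ell]$, and

$$Y(\ell)=\rho(v(\ell);\tilde c)\quad\text{with}\quad|\tilde c-c|\le C\sqrt\varepsilon.$$

Define the continuous functions

$$U(c)=Y(\ell)-Y(0),\qquad V(c)=Z(\ell)/Z(0)=e^{U(c)+\tilde c-c}.$$

They satisfy $|U|\le1$ and $|V-e^U|\le C\sqrt\varepsilon$.

The two endpoints lie on the irreducible curves that contain $\zeta_0$ and $\zeta_\ell$. These curves have degree at most $D$, and $w$ is nonconstant on each. The endpoints have the same coordinate $w$, and this equation cuts out a curve of degree at most $D^2$ in the product. On the part where $Z(0)\neq0$, adjoin $V$ by the equation $VZ(0)=Z(\ell)$, and project linearly to $(U,V)$. This shows that all pairs $(U(c),V(c))$ lie on one plane curve of degree at most $2D^2$. Applying Lemma 4.2 along the segment from $0$ to $c$ gives

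$$|U(c)-U(0)|\le C\delta^3.$$

The holomorphic function $U_0(c)=\rho(v(\ell);c)-\rho(v(0);c)$ differs from $U$ by at most $C\sqrt\varepsilon$, so it satisfies the same estimate. Item 4 of Lemma 2.2 and Cauchy's inequalities now yield

$$\ell/C\le|U_0'(0)|+|U_0''(0)|\le C\delta^3/\eta^2\le CD^4\delta.\qquad\square$$

### 5.3 From trajectories to area

Let $\ell$ be twice the bound of Lemma 5.2, and put

$$\mathcal O=\{P\in\mathcal B'\mid\ \Delta'\neq0,\ \ |G|<\sqrt\varepsilon,\ \ |\partial_2\gamma|<1/\ell\}.$$

We first bound the area of $\mathcal B'\setminus\mathcal O$. Since $X\theta=0$, we have $G=X\Phi$ on $\mathcal B'$. Item 2 of Lemma 2.2 then gives

$$|G|\le C\big(\varepsilon+|\partial_1(Y-y)|+|\partial_2(Y-y)|\big).$$

There are at most $B$ points over each $x$, so $\mathcal B'$ has area at most $B$. Applying (3) to the real and imaginary parts of $Y-y$ gives $\int|G|\le CB\varepsilon$. Likewise $\int|\partial_2\gamma|\le4B$. By Markov's inequality, the last two conditions in the definition of $\mathcal O$ discard an area of at most $CB\sqrt\varepsilon+4B\ell$. Points with $\Delta'=0$ lie over $\mathcal A_\infty$, by Lemma 5.1.

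Next, exhaust $\mathcal O$ by compact sets $\mathcal O_a$, $a\downarrow0$. To do so, replace each defining strict inequality $F>0$ by $F\ge a$, and bound all coordinates by $1/a$. This includes the inequalities for the square, the library domains and the nonvanishing Jacobians.

Let $S$ be the part of $\mathcal O_a$ that does not lie over $\mathcal A_\infty$. Over any axis-parallel line, $S$ is a union of at most $B'=O(mB^2)$ intervals. Its closure is compact and consists of regular points of $\mathcal O$. We claim that

$$\operatorname{area}S\le14B'\ell. \tag{8}$$

Let $\phi_h$ be the time-$h$ flow of $X$ in $\mathcal O$. Take $h=\ell/i_0$ for a large integer $i_0$. By compactness, the flow from any $P\in S$ then exists up to time $h$ and stays within one coordinate square. The point $\phi_h(P)$ is reached by moving $h$ in direction $x_1$, to a point $P'$, and then at most $2h$ in direction $x_2$.

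If $\phi_h(P)\notin S$, there are two possibilities. Either $P$ is within $h$ of the forward end of its $x_1$-interval, or $P'$ belongs to $S$ and is within $2h$ of an end of its $x_2$-interval. The map $P\mapsto P'$ is injective and preserves area. Hence the set

$$S_h=\{P\in S\mid\phi_h(P)\notin S\}$$

has area at most $5B'h$.

Consider the points of $S$ whose iterates under $\phi_h$ first leave $S$ at step $i+1\le i_0$. They are mapped injectively into $S_h$ by $\phi_{ih}$. The Jacobian of this map is at least $1/e$, because $|\operatorname{div}X|=|\partial_2\gamma|<1/\ell$ on $\mathcal O$. Summing over $i$, the points that leave $S$ within $i_0$ steps have area at most $5eB'\ell<14B'\ell$.

If (8) failed, then for every large $i_0$ some trajectory would lie in $S$ at all the times $0,h,\dots,\ell$. A subsequence would converge to a trajectory of duration $\ell$ in the closure of $S$. This contradicts Lemma 5.2 and proves (8).

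Letting $a\downarrow0$ and collecting terms, we obtain

$$\operatorname{area}\mathcal B'\le B\operatorname{area}\mathcal A_\infty+CB\sqrt\varepsilon+4B\ell+14B'\ell.$$

Now sum over the three parts, and use (6), $\sqrt\varepsilon\le\delta$ and $\ell=O(D^4\delta)$. Since $\operatorname{area}\mathcal A(f,\varepsilon)\le\operatorname{area}\mathcal B$, this proves item 2 of Proposition 4.3 with $R=(2n)^{O(L)}$. The proof of Theorem 3.1 is complete. □

## 6 Upper bounds

Two standard constructions show how close Corollary 3.2 is to the truth.

**Proposition 6.1.** *Let $\mathcal Q$ be a sufficiently small cube as in Lemma 2.2.*

1. *With exp in the library, $O(\log b)$ steps give the projection to $b$ bits on $\mathcal Q$.*
2. *Ten steps with tables of size $n$ give it to at least $\frac13\log_2n-1$ bits on $\mathcal Q$.*

*Proof.* The function $Y\mapsto T(Y,e^Y)-t$ has derivative $H>0$ at its root. Newton's method started at $\rho^*$ therefore converges quadratically, uniformly on a small cube. Each iteration takes $O(1)$ steps. This proves item 1.

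For item 2, let $q=\lfloor n^{1/3}\rfloor$ and divide $\mathcal Q$ into $q^3$ equal cells. Three table calls return the cell indices $i_1,i_2,i_3\in\{0,\dots,q-1\}$. Four arithmetic steps form $i_1+qi_2+q^2i_3$. Three more table calls return the projection of the center of that cell. Projection is nonexpansive, so the error is at most $1/q\le2n^{-1/3}$. □

Thus, for each fixed $N\ge10$, the best accuracy with tables of size $n$ is $\Theta(\log n)$ bits.

Some restriction on the univariate functions is necessary. With arbitrary continuous ones, Kolmogorov's theorem [10] gives the exact projection on $\mathcal Q$ in a bounded number of steps. With exp and the floor function, or with arcsin and the unrestricted sine, a bounded number of steps reaches any accuracy [14, Theorem 3].

## 7 Conclusion

The equation of [4] has one unknown, but its root depends on two essential parameters, as item 4 of Lemma 2.2 expresses. This limits what univariate tools can do. In the model of Section 3, no fixed library or choice of constants brings the cost below order $(\log b)^{1/3}$ without tables. With tables, a bounded number of steps requires a table size exponential in $b$. These statements are asymptotic, and we have not estimated the constants at any particular machine precision.

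It remains open whether Newton's $O(\log b)$ steps are optimal. Our exponent $1/3$ arises because each of the $O(N)$ eliminations can divide the number of correct bits by $2^{O(N^2)}$. A sharper bound along these lines would have to reduce the degrees, or show that these losses cannot all occur in the same program.
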